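# Prescribing the principal signals of an analysis prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad, Milanfar and Rubinstein compared $\ell^1$ analysis and synthesis priors through their principal signals, the local maxima of the prior on the unit sphere. A normalized dictionary has exactly its atoms as principal signals, and they argued that fitting an analysis prior to given signals must create many unwanted ones. We show that none need be created. For $N\ge3$, any $M$ unit signals in $\mathbb R^N$ whose lines are separated by an angle $\delta\le 1$ are, with their antipodes, exactly the principal signals of an analysis operator with at most $(MN/\delta)^C$ rows. All of them are global maxima of the prior on the sphere. The main tool replaces a zonoid having non-degenerate equilibria by a zonotope with corresponding stable equilibria and no others, of size polynomial in the dimension and a condition number. A gap between the two priors survives in the sharpness of the maxima. For $M$ signals in general position, an analysis prior gives some signal a margin of $O(N/(M\delta))$, whereas a dictionary gives every signal at least $\tan(\delta/2)$. For fixed $\delta$ our construction meets the analysis bound up to a factor of order $N\sqrt{\log(MN)}$. The construction is existential, and the absolute constant $C$ is not optimized.

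## 1. Introduction

Suppose that a signal $x\in\mathbb R^N$ is observed in white Gaussian noise and has a prior proportional to $\exp\{-f(x)\}$. Its maximum *a posteriori* (MAP) estimate from the observation $y$ is

$$\hat x=\operatorname*{Argmin}_x\ |y-x|^2+\lambda f(x),\tag{1}$$

where $|\cdot|$ is the Euclidean norm. Two choices of $f$ are in wide use. The *analysis* prior takes $f(x)=\|\Omega x\|_1$, with $\Omega$ an $L\times N$ matrix of rank $N$. The *synthesis* prior takes $f(x)=\min\{\|\gamma\|_1:D\gamma=x\}$, with $D$ a dictionary whose columns, the atoms, span $\mathbb R^N$.

### 1.1. Principal signals

Elad, Milanfar and Rubinstein [1] described the signals that a prior favours through its *principal signals*, the local minimizers of $f$ on the unit sphere $S$. If the atoms of $D$ have unit length, the principal signals are the atoms and their antipodes [1, claim 3]. The favourite signals of a synthesis prior can therefore be chosen freely.

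Analysis priors appeared to behave differently. For a $256\times128$ operator, the experiments in [1] found ten thousand principal signals with no sign of exhausting them. Section 4.1 of that paper concludes informally that an analysis prior fitted to given signals will inevitably favour a great many others.

### 1.2. The design question

We ask which finite sets are exactly the set of principal signals of an analysis operator, and how many rows this takes.

There is good reason to expect an obstruction. A principal signal must be orthogonal to $N-1$ independent rows. Rows inserted for different signals combine to give the polytope $\{\|\Omega x\|_1\le1\}$ up to $2\binom L{N-1}$ vertices, and each vertex is a candidate. With polynomially many rows, we may have to disqualify exponentially many candidates using polynomially many parameters.

### 1.3. Earlier work

The cosparse model [2] describes signals by the rows of $\Omega$ that annihilate them. Operator learning [3] fits $\Omega$ to examples, without controlling the other principal signals. Dupuis and Vaiter [4] solve a different realization problem, in which $\Omega$ is fixed and the measurements are chosen to produce a given solution set. Minimizing $\|\Omega x\|_1$ on $S$ also arises in subspace learning [5, 6], where $\Omega$ is given by the data.

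The closest results come from convex geometry. The function $\|\Omega x\|_1$ is the support function of the zonotope $\Omega^T[-1,1]^L$. Its principal signals are the normals of the facets on which this solid rests stably. Limits of zonotopes are called zonoids, and their approximation by zonotopes is well understood: see [7], the linear-size bound in [8], and [9] for approximation with derivatives.

Such estimates do not control the number of local minima. Indeed, Domokos, Lángi and Szabó [10] showed that fine discretization of a smooth surface generally produces a *flock* of equilibria near each smooth one, including stable equilibria near unstable ones.

Lángi [11, theorem 2] showed that flocks can be avoided in $\mathbb R^3$. A smooth convex body whose equilibria are non-degenerate and positively curved can be approximated by polyhedra with the same numbers of equilibria. An explicit polyhedron with one stable and one unstable equilibrium was recently constructed in [12]. These constructions cut the body locally with planes. That operation is unavailable for zonotopes, where each row creases $f$ along an entire hyperplane.

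### 1.4. Contribution of this paper

We prove that every non-empty finite symmetric subset of $S$ is the set of principal signals of an analysis operator. The number of rows is polynomial in the number of signals, the dimension and the inverse separation (theorem 3). With 'favoured' read as 'principal', the expectation in [1] therefore fails.

The proof rests on a counterpart of Lángi's theorem (theorem 2). It treats only the stable equilibria, but it holds in every dimension $N\ge3$, stays within the class of zonotopes, and has a polynomial size bound. We also prove a sharp inequality that limits how strongly an analysis prior can favour many signals in general position (theorem 1).

Section 2 establishes this limit. Section 3 presents the discretization theorem, section 4 applies it, and section 5 draws conclusions. The longer proofs occupy two appendices. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

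## 2. The cost of a principal signal

Write $f'(x;v)$ for the one-sided derivative of $f$ at $x$ in the direction $v$.

**Definition 1.** *The slope and the margin of a norm $f$ at $x\in S$ are*

$$s_f(x)=\min\{f'(x;v):v\perp x,\ |v|=1\},\qquad \kappa(x)=s_f(x)/f(x).$$

The margin has a direct meaning for denoising. Suppose that $\kappa(d)>0$ and that $\lambda$ is set so that (1) shrinks $d$ to $(1-\eta)d$, with $0<\eta<1$. By the optimality condition for (1), the output is the same for every input $d+n$ with $n\perp d$ and $|n|\le\eta\kappa(d)$. No larger radius has this property.

The following claim is essentially the vertex test of [1, section 3.3.3].

**Claim 1.** *For any norm, a point of positive slope is a strict local minimizer on $S$, and a local minimizer has non-negative slope. For an analysis prior, $x$ is principal if and only if $s_f(x)>0$. In that case the rows orthogonal to $x$ span $x^\perp$.*

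**Proof.** For a unit vector $v\perp x$ and $0\le\theta\le\pi/2$, convexity gives

$$f(x\cos\theta+v\sin\theta)\ge f(x)\cos\theta+f'(x;v)\sin\theta .$$

The two sides agree to first order at $\theta=0$. For an analysis prior they agree exactly for small $\theta$, so $f'(x;v)\le0$ rules out a local minimum. The last assertion follows from

$$f'(x;v)+f'(x;-v)=2\sum_{\omega\perp x}|\omega\cdot v|,\tag{2}$$

where $\omega$ runs over the rows of $\Omega$. □

We say that signals are in *general position* if no hyperplane through the origin contains $N$ of them.

**Theorem 1** (general position—the margin budget). *Let $d_1,\dots,d_M$ be principal signals of an analysis prior on $\mathbb R^N$, $N\ge2$, lying in general position. Label them so that $f(d_1)$ is smallest, and let $\theta_j$ be the angle between the lines of $d_j$ and $d_1$. Then $L\ge M$ and*

$$\sum_{j=2}^M\kappa(d_j)\sin\theta_j\le N-1 .$$

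*Both are equalities for $\Omega=I$ and the standard basis.*

**Proof.** Each signal is orthogonal to at least $N-1$ non-zero rows, and each such row is orthogonal to at most $N-1$ signals. Hence $L\ge M$. Applying (2) at $d_j$, with $v$ the projection of $d_1$ onto $d_j^\perp$, gives

$$\kappa(d_j)f(d_j)\sin\theta_j\le\sum_{\omega\perp d_j}|\omega\cdot d_1| .$$

The right-hand sides add up to at most $(N-1)f(d_1)$, and $f(d_j)\ge f(d_1)$. For $\Omega=I$, every basis vector has margin 1. □

Synthesis priors have no such budget. Let the atoms be unit vectors whose lines are separated by an angle $\delta$. For a unit $v\perp d_j$, the vector $u=d_j+\tan(\delta/2)v$ satisfies $|u\cdot d_l|\le1$ for all $l$. Hence $f(x)\ge u\cdot x$, with equality at $d_j$, and

$$\kappa(d_j)\ge\tan(\delta/2)\tag{3}$$

regardless of the number of atoms.

In the plane, every centrally symmetric polygon is the unit ball of an analysis prior, so the design question is immediate. From now on $N\ge3$.

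## 3. From continuous to finite operators

It is easier to design an operator with a continuum of rows. A *continuous analysis prior* is a norm

$$F(x)=\int_S|\omega\cdot x|\,d\mu(\omega),$$

where $\mu$ is a finite positive measure. These norms are the support functions of full-dimensional zonoids. We call $x\in S$ a *sharp minimum* if $s_F(x)>0$ and a *critical point* if $s_F(x)=0$.

**Definition 2.** *For $B\ge N$, the prior $F$ is $B$-regular if the following hold.*

- (R1) *$\mu(S)\le B$, and $F\ge1/B$ on $S$.*
- (R2) *Whenever $|s_F(x)|\le1/B$, the function $F$ is $C^3$ on the ball of radius $1/B$ about $x$, with derivatives of order at most three bounded in norm by $B$. Moreover, all eigenvalues of the spherical Hessian at $x$ have modulus at least $1/B$.*
- (R3) *There are at most $B$ critical points.*

*Points $d_1,\dots,d_M\in S$, with $0\le M\le B$, are $B$-adjustable if there are measurable functions $|\psi_j|\le B$ with $\int\psi_j(\omega)|\omega\cdot d_i|\,d\mu=\delta_{ij}$.*

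Both properties persist when $B$ increases. By compactness, a continuous analysis prior that is $C^3$ and Morse on $S$ is $B$-regular for some $B$.

**Theorem 2** (regular priors—discretization without flocks). *Let $F$ be $B$-regular, and let $d_1,\dots,d_M$ be $B$-adjustable. There is an analysis prior $f$ with at most $B^C$ rows such that:*

- (a) *$|f'(x;v)-F'(x;v)|\le1/B$ for all $x,v\in S$. In particular, $|f-F|\le1/B$ on $S$.*
- (b) *The principal signals of $f$ are exactly the sharp minima of $F$, together with one signal for each remaining local minimizer of $F$ on $S$, lying within $1/B$ of it.*
- (c) *$f(d_j)=F(d_j)$ for all $j$.*

Appendix A contains the proof, and we outline it here. Sampling rows at random, as in [7], confines unwanted principal signals to small neighbourhoods of the critical points. As in [11], these neighbourhoods are treated separately, though by different means.

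At a saddle we delete all rows whose hyperplanes pass nearby. This removes the nearby vertices, but it also removes the curvature in the stable directions and may create new critical points outside the hole. We therefore add one *guide row* for each stable direction. The guides force any nearby principal signal into the unstable subspace. On that subspace the deletion is harmless, since it subtracts a convex function from a concave one. A fixed-point argument centres the hole on the one remaining critical point.

## 4. Operators with prescribed principal signals

Fix unit signals $d_1,\dots,d_M\in\mathbb R^N$, with $M\ge1$ and $N\ge3$. Assume that their lines make pairwise angles of at least $\delta\in(0,1]$. Put

$$\Lambda=MN/\delta,\qquad \rho=c\,\delta^4/\sqrt{\log\Lambda},$$

where $c$ is a suitable absolute constant.

### 4.1. A continuous solution

We start from the Euclidean norm and dig a conical well with Gaussian tails at each signal. Left alone, the overlapping tails might create a very large number of critical points. We therefore add a small ellipsoidal term, which dominates the tails and leaves fewer than $2(M+N)$.

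**Claim 2.** *For some $B\le\Lambda^C$ there is a $B$-regular continuous analysis prior $F$ for which the $d_j$ are $B$-adjustable. Its local minimizers on $S$ are exactly the $\pm d_j$, and $F(d_1)=\dots=F(d_M)\le1$. Along every geodesic leaving $d_j$, it increases at rate at least $2\rho/(3M)$ up to angle $\rho$.*

The construction is carried out in appendix B.

### 4.2. The finite operator

**Theorem 3** (arbitrary signals—exact realization). *Let $N\ge3$, and let $d_1,\dots,d_M$ be unit signals whose lines make pairwise angles of at least $\delta\in(0,1]$. There is an operator $\Omega$ with at most $(MN/\delta)^C$ rows such that:*

- (a) *Its principal signals are exactly $\pm d_1,\dots,\pm d_M$.*
- (b) *$\|\Omega x\|_1=1$ at these signals, and $\|\Omega x\|_1>1$ elsewhere on $S$.*
- (c) *Along every geodesic leaving $d_j$, the value $\|\Omega x\|_1$ increases at rate at least $\rho/(2M)$ up to angle $\rho$. In particular, $\kappa(d_j)\ge\rho/(2M)$.*

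**Proof.** Take $F$ from claim 2, increase $B$ to at least $6M/\rho$, and apply theorem 2. All local minima of $F$ are sharp, so (a) holds. The values $f(d_j)$ are equal and at most 1. The rate of increase is at least $2\rho/(3M)-1/B\ge\rho/(2M)$. Dividing $\Omega$ by the common value gives (c). It also gives (b), because every global minimizer is principal. □

Geometrically, there is a zonotope with polynomially many generators that contains the unit ball, touches it exactly at the $\pm d_j$, and rests stably on no other facets.

Combining theorems 1 and 3 gives two-sided bounds on the margin.

**Corollary 1.** *Suppose also that $M\ge2$ and that the signals are in general position. Let $\kappa^*$ be the supremum of $\min_j\kappa(d_j)$ over all analysis priors. Then*

$$\frac{c\,\delta^4}{M\sqrt{\log\Lambda}}\le\kappa^*\le\frac{N-1}{(M-1)\sin\delta}.$$

*The upper bound allows any number of rows and any additional principal signals. The lower bound is achieved with at most $\Lambda^C$ rows and no additional principal signals.*

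## 5. Conclusions: the gap revisited

The set of principal signals does not separate analysis from synthesis. Every normalized dictionary has an analysis counterpart with the same principal signals, all equally probable. Its size is polynomial in the size of the dictionary and the inverse separation of the atoms.

The margin does separate them. For well-separated signals in general position, a dictionary gives each a constant margin by (3), while an analysis prior has a total margin of order $N$ to share among them. This agrees with the broader conclusion of [1] that the two priors behave differently. The operators constructed here give norms close to the Euclidean one, and we do not claim that they reproduce the synthesis estimator.

Two quantitative questions remain. The least number of rows lies between $M$ and $(MN/\delta)^C$ for signals in general position, and we do not know whether it must depend on $\delta$. We also do not know whether the factor $N$ in corollary 1 can be attained when $M$ is much larger than $N$.

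## Appendix A. Discretization without flocks

This appendix proves theorem 2. Here $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le B^CY$. We use a parameter $t=B^{-C'}$, with the absolute constant $C'$ chosen last. The implied exponents do not depend on $C'$.

### A.1. Preliminaries

At $z\in S$ we use the chart $y\mapsto(z+y)/|z+y|$, $y\in z^\perp$. In it, $F$ becomes $F(z+y)/|z+y|$, whose gradient and Hessian at $0$ are the spherical ones.

Let $\pm z_1,\dots,\pm z_K$ be the critical points, with Hessians $H_k$. By (R2) and the inverse function theorem, applied in these charts:

- distinct critical points are at least $B^{-C}$ apart;
- any $x$ with $|s_F(x)|\le B^{-C}$ lies within $O(|s_F(x)|)$ of a critical point.

By (R2), every sharp minimum has slope greater than $1/B$.

**Lemma 1** (mass of a band). *If $|z-z_k|\le1/(2B)$, then $\mu\{\omega:|\omega\cdot z|\le\eta\}\lesssim\eta$ for all $\eta>0$.*

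**Proof.** Put $h=2\sqrt N\eta$. If $h>1/(2B)$, use $\mu(S)\le B$. Otherwise, for each coordinate vector $e_i$,

$$Bh^2\ge F(z+he_i)+F(z-he_i)-2F(z)=2\int\big(h|\omega_i|-|\omega\cdot z|\big)_+\,d\mu .$$

For each $\omega$ in the band, at least one of the $N$ integrands is at least $\eta$. Summing over $i$ bounds the mass by $2N^2B\eta$. □

Let $\sigma_{x,v}(\omega)$ be the derivative of $|\omega\cdot x|$ in the direction $v$. It equals $\operatorname{sign}(\omega\cdot x)\,\omega\cdot v$ if $\omega\cdot x\ne0$, and $|\omega\cdot v|$ otherwise. Define

$$W_j(x)=\int\psi_j(\omega)|\omega\cdot x|\,d\mu,\qquad \Pi\varphi=\sum_j\varphi(d_j)W_j .$$

For any function $\varphi$, the difference $\varphi-\Pi\varphi$ vanishes at every $d_j$.

The kernels $\sigma_{x,v}$ and $\sigma_{z_k,v}$ agree unless $|\omega\cdot z_k|\le|x-z_k|$. Lemma 1 therefore shows that $W_j$ is differentiable at $z_k$ and that, for unit $v$,

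$$W_j'(x;v)=W_j'(z_k;v)+O(|x-z_k|).\tag{A.1}$$

### A.2. Guide rows

For each $k$, take an orthonormal basis of the positive eigenspace of $H_k$. Perturb each vector independently and uniformly within a ball of radius $B^{-C}$ in $z_k^\perp$, obtaining vectors $b_{ki}$.

For $l\ne k$, the projection of $z_l$ onto $z_k^\perp$ has length $\gtrsim1$. Hence $b_{ki}\cdot z_l$ has a density bounded by $O(1)$. By a union bound, we can fix the vectors so that

$$|b_{ki}\cdot z_l|\gtrsim1\qquad(l\ne k).\tag{A.2}$$

Let $X_k^+$ be the span of the $b_{ki}$, let $X_k^-$ be its orthogonal complement in $z_k^\perp$, and put $\nu_k(x)=\sum_i|b_{ki}\cdot x|$. If the radius of the perturbation is a small enough power of $1/B$, then

$$\pm\langle H_ku,u\rangle\ge\frac{|u|^2}{2B}\quad(u\in X_k^\pm),\qquad \nu_k(u)\ge\frac{|u|}2\quad(u\in X_k^+).\tag{A.3}$$

The guides at the other critical points displace $z_k$, and we allow for this in advance. Put $\Gamma_0=\sum_k\nu_k$. Let $g_k$ be the component in $z_k^\perp$ of the gradient of $\Gamma_0-\nu_k-\Pi\Gamma_0$ at $z_k$. Define

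$$y_k=-t^2H_k^{-1}g_k=O(t^2),\qquad x_k(u)=z_k+y_k+u\quad(u\in z_k^\perp),$$

$$\Gamma(x)=t^2\sum_k\nu_k\big(x-(z_k\cdot x)y_k\big).$$

The function $\Gamma$ is generated by at most $KN$ rows, the guide rows. Its $k$th term at $x_k(u)$ is $t^2\nu_k(u)$, and $\Gamma=t^2\Gamma_0+O(t^4)$ on $S$.

For $u=O(t^2)$, (A.2) shows that the guide rows with $l\ne k$ have constant non-zero signs at $x_k(u)$. Together with (A.1), this gives, for unit $v\in z_k^\perp$,

$$(\Gamma-\Pi\Gamma)'(x_k(u);v)=t^2\nu_k'(u;v)+t^2g_k\cdot v+O(t^4).\tag{A.4}$$

### A.3. Centring the holes

For $w=(w_1,\dots,w_K)$ with $w_k\in X_k^-$ and $|w_k|\le t^2$, define

$$\chi_w(\omega)=\max_k\min\Big\{1,\big(2-t^{-3}|\omega\cdot x_k(w_k)|\big)_+\Big\},\qquad \Delta_w(x)=\int\chi_w(\omega)|\omega\cdot x|\,d\mu .$$

By lemma 1, $\int\chi_w\,d\mu=O(t^3)$. Thus $\Delta_w$ is convex with Lipschitz constant $O(t^3)$. For $u\in z_k^\perp$ put

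$$\Phi_{k,w}(u)=\tfrac12\langle H_ku,u\rangle-\Delta_w(x_k(u))+(\Pi\Delta_w)'(z_k;u).$$

The last term is linear in $u$. By (A.3), the restriction of $\Phi_{k,w}$ to $X_k^-$ is strongly concave with modulus $1/(2B)$. Its unique maximizer has length $O(t^3)$, because the last two terms have Lipschitz constant $O(t^3)$. By uniqueness and joint continuity, the maximizer depends continuously on $w$.

Brouwer's theorem now gives a $w$ such that **$w_k$ maximizes $\Phi_{k,w}$ on $X_k^-$ for every $k$**. Fix this $w$ and omit it as a subscript.

### A.4. Sampling

Our target is

$$T=F+\Gamma-\Delta-\Pi(\Gamma-\Delta),$$

which agrees with $F$ at each $d_j$. Put $\psi=\sum_j(\Delta-\Gamma)(d_j)\psi_j=O(t^2)$ and $\mu'=(1-\chi)(1+\psi)\mu$. This is a positive measure of mass $m\le2B$, and

$$\int|\omega\cdot x|\,d\mu'=T(x)-\Gamma(x)-\int\chi\psi\,|\omega\cdot x|\,d\mu .$$

The last term has Lipschitz constant $O(t^5)$.

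Draw $n=\lceil t^{-8}\rceil$ independent vectors $\omega_l$ from $\mu'/m$, and set

$$f_1(x)=\Gamma(x)+\frac mn\sum_l|\omega_l\cdot x| .$$

For unit $v$, the kernel $\sigma_{x,v}$ takes values in $[-1,1]$. Its superlevel sets are

$$\{\sigma_{x,v}>s\}=\{\omega\cdot x\ge0,\ \omega\cdot v>s\}\cup\{\omega\cdot x\le0,\ -\omega\cdot v>s\}.$$

These are fixed Boolean combinations of four half-spaces, so they form a class of VC dimension at most $CN$. For a class of VC dimension $d$, the expected uniform deviation between empirical and true probabilities is at most $C\sqrt{d/n}$ [14, theorem 8.3.23]. Integrating over $s$ gives

$$\mathbb E\sup_{x\ne0,\ |v|=1}|f_1'(x;v)-T'(x;v)|\lesssim t^4 .$$

Next, the matrix $A_{ij}=\frac mn\sum_l\psi_j(\omega_l)|\omega_l\cdot d_i|$ has mean $I+O(t^2)$, and its entries have standard deviation $O(t^4)$. By Markov's inequality, we can fix a sample for which the supremum above is $O(t^4)$ and $\|A-I\|\le1/2$. Since $\chi(\omega_l)<1$ almost surely, we may also require

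$$|\omega_l\cdot x_k(w_k)|>t^3\qquad\text{for all }l,k.\tag{A.5}$$

Taking $v=x=d_i$ shows that $F(d_i)-f_1(d_i)=O(t^4)$. Solve $A\alpha=(F(d_i)-f_1(d_i))_i$, and multiply the $l$th sampled row by $1+\sum_j\alpha_j\psi_j(\omega_l)=1+O(t^4)$. The resulting prior $f$ satisfies (c), and

$$f'(x;v)=T'(x;v)+O(t^4)=F'(x;v)+O(t^2)\qquad(x\ne0,\ |v|=1).\tag{A.6}$$

This proves (a). It also gives $f>0$ on $S$, so the operator has rank $N$. It has at most $n+KN\le B^C$ rows.

### A.5. Identifying the principal signals

By (A.6) and claim 1, every sharp minimum of $F$ is principal for $f$.

Let $x$ be any other principal signal. Then $-O(t^2)\le s_F(x)\le0$. Up to sign, $x$ is therefore a positive multiple of some $x_k(u)$ with $u=O(t^2)$.

Put $G(u)=f(x_k(u))/|x_k(u)|$. We claim that, for $u=O(t^2)$ and unit $v\in z_k^\perp$,

$$G'(u;v)=\Phi_k'(u;v)+t^2\nu_k'(u;v)+O(t^4).\tag{A.7}$$

Indeed, $F$ contributes $\langle H_k(y_k+u),v\rangle+O(t^4)$ by Taylor's formula. The function $f-F$ is homogeneous with Lipschitz constant $O(t^2)$, so division by $|x_k(u)|$ changes its derivative by $O(t^4)$. Now use (A.6), (A.4) and (A.1), together with $H_ky_k+t^2g_k=0$. This proves (A.7). In particular,

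$$G'(u;v)=\langle H_ku,v\rangle+t^2\nu_k'(u;v)+O(t^3).\tag{A.8}$$

At our principal signal, all these derivatives are non-negative. Write $u=u_++u_-$ with $u_\pm\in X_k^\pm$.

*The component $u_+$ vanishes.* Suppose not, and take $v=(u_--u_+)/|u|$. Then $\nu_k'(u;v)\le0$, and the mixed terms in $\langle H_ku,v\rangle$ cancel. By (A.3) and (A.8),

$$0\le-\frac{|u|}{2B}+O(t^3),$$

so $u=O(t^3)$. Taking next $v=-u_+/|u_+|$ gives $0\le-t^2/2+O(t^3)$, a contradiction.

*If $z_k$ is a local minimizer of $F$,* then $X_k^-=\{0\}$, so $u=0$. Conversely, (A.8) gives $G'(0;v)\ge t^2/2-O(t^3)>0$ for all unit $v$. Thus $z_k$ yields exactly one principal signal, at distance $O(t^2)$ from it.

*If $z_k$ is not a local minimizer,* then $X_k^-\ne\{0\}$. When $u\ne w_k$, take $v=(u-w_k)/|u-w_k|\in X_k^-$. Since $w_k$ is the maximizer, strong concavity gives $\Phi_k'(u;v)\le-|u-w_k|/(2B)$. Also $\nu_k'(u;v)=0$. By (A.7), we have in all cases

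$$|u-w_k|=O(t^4)<t^3 .$$

By (A.5), no sampled row is orthogonal to $x$. Neither is any guide row with $l\ne k$. The remaining rows number $\dim X_k^+\le N-2$ and cannot span $x^\perp$, contrary to claim 1. This proves (b) and completes the proof of theorem 2. □

## Appendix B. A continuous prior with prescribed minima

This appendix proves claim 2. Gradients and Hessians are spherical, $g$ is a standard Gaussian vector in $\mathbb R^N$, and $\beta=\sqrt{2/\pi}$.

### B.1. A single well

We build the well from an oscillating density of rows, in the spirit of Fourier constructions of ridge expansions [13]. For $\xi\ge3$ put

$$k(s)=\frac{\sin\xi s}{s},\qquad p=\beta\int_0^\xi e^{-s^2/2}\,ds>0.99,\qquad q(\theta)=e^{-\xi^2\sin^2\theta/2}.$$

**Lemma 2** (a conical well with Gaussian tails). *For $d\in S$, define*

$$w_d(x)=p\,|x-(d\cdot x)d|-\mathbb E\big[|g\cdot x|\,k(g\cdot d)\big].$$

*On $S$, this function is smooth away from $\pm d$. It equals $V(\theta)$, where $\theta\in[0,\pi/2]$ is the angle between $x$ and the line of $d$, and*

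$$V'(0)=p,\qquad -\frac{2q}{\xi}\le V\le0,\qquad 0\le V'\le q,\qquad -\xi q\le V''\le-\frac{\xi q}{2}.$$

**Proof.** The expectation is $J(\theta)=\mathbb E\big[|Z_1\cos\theta+Z_2\sin\theta|\,k(Z_1)\big]$, with $Z_1,Z_2$ independent standard normal variables. The operator $d^2/d\theta^2+1$ sends $|\cos\theta|$ to point masses of weight 2 at $\pm\pi/2$. Integrating in polar coordinates therefore gives

$$J''+J=\beta\,\mathbb E\big[Z_1^2\,k(Z_1\sin\theta)\big]=\beta\xi q(\theta).$$

Also $J(\pi/2)=p$, and $J$ is symmetric about $\pi/2$. Hence $V=p\sin\theta-J$ solves $V''+V=-\beta\xi q$ with $V(\pi/2)=V'(\pi/2)=0$. This gives smoothness, and

$$V(\theta)=-\beta\xi\int_\theta^{\pi/2}\sin(u-\theta)q(u)\,du,\qquad V'(\theta)=\beta\xi\int_\theta^{\pi/2}\cos(u-\theta)q(u)\,du .$$

In particular, $V'(0)=p$.

For $\theta\le u\le\pi/2$ we have $\sin^2u-\sin^2\theta\ge\sin^2(u-\theta)$, so $q(u)\le q(\theta)q(u-\theta)$. It follows that $V'\le pq$ and

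$$-V(\theta)\le\beta\xi q(\theta)\int_0^\infty s\,e^{-2\xi^2s^2/\pi^2}\,ds\le\frac{2q(\theta)}\xi .$$

The differential equation now gives the bounds on $V''$. □

The Hessian of $w_d$ has eigenvalue $V''$ in the radial direction and $V'\cot\theta$ in the other directions.

### B.2. The ellipsoidal term

For an orthonormal basis $e_1,\dots,e_N$, put

$$\lambda_i=1+\frac{i-1}{N-1},\qquad Q=\sum_i\lambda_ie_ie_i^T,\qquad h(x)=\sqrt{x^TQx}.$$

On $S$, the first three derivatives of $h$ are bounded by an absolute constant $C_0\ge1$. Since the eigenvalues are $1/(N-1)$ apart,

$$|\nabla h(x)|=\frac{|Qx-h(x)^2x|}{h(x)}\ge\frac{\operatorname{dist}(x,\{\pm e_i\}_i)}{4N}.\tag{B.1}$$

The Hessian at $e_i$ has eigenvalues $(\lambda_l-\lambda_i)/\sqrt{\lambda_i}$, $l\ne i$, each of modulus at least $1/(2N)$.

**Lemma 3** (choice of axes). *There is a basis with $e_1=d_1$ such that $|\nabla h(d_j)|\ge b:=c\delta^4$ for all $j\ge2$.*

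**Proof.** Choose $e_2,\dots,e_N$ as a uniformly random orthonormal basis of $d_1^\perp$, and put $n=N-1$. For any $\lambda$, the set $I=\{i\ge2:|\lambda_i-\lambda|\ge1/4\}$ has at least $\lfloor n/2\rfloor\ge n/3$ elements. At most $N^2$ such sets occur. Let $P_I$ be the projection onto the span of $\{e_i:i\in I\}$.

For a uniform unit vector $u\in\mathbb R^n$ and $0<\eta<1$, the probability that $|P_Iu|^2\le\eta|I|/n$ is at most $(e\eta)^{|I|/2}$ [15, lemma 2.2]. For $j\ge2$, the projection of $d_j$ onto $d_1^\perp$ has length at least $\sin\delta$. Thus, for $\zeta<1/3$,

$$\operatorname{Prob}\{|P_Id_j|\le\zeta\sin\delta\}\le(3\zeta)^{n/3}.$$

Packing of spherical caps gives $M\le(C/\delta)^n$. With $\zeta=c\delta^3$, a union bound leaves a basis for which none of these events occurs. Taking $\lambda=h(d_j)^2$ in the formula for $\nabla h$ gives $|\nabla h(d_j)|\ge\zeta\sin\delta/(4\sqrt2)$. □

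### B.3. Assembling the prior

We may assume $b\le\delta$. Set

$$r=\frac b{64C_0},\qquad \xi=\frac{C_1\sqrt{\log\Lambda}}r,\qquad \rho=\frac1{4\xi},\qquad \varepsilon=\frac1{100C_0\xi},\qquad \tau=\frac\varepsilon{(\xi N)^3}.$$

This $\rho$ has the form stated in section 4. Since $q(r)\le\Lambda^{-C_1^2/4}$, a large absolute constant $C_1$ ensures that $2M\xi q(r)\le\tau$. By lemma 2, we obtain the following *tail bound*: at any point of $S$, the wells whose axes are at angle at least $r$, taken with weights at most 2, contribute at most $\tau$ to the value, gradient and Hessian.

Lemma 2 also gives $V'\ge0.74$ on $[0,\rho]$, and so $V(0)\le-1/(6\xi)$. The symmetric matrix $A_{ij}=w_{d_j}(d_i)$ has diagonal entries $V(0)$ and absolute off-diagonal row sums at most $\tau$. Hence $\|A^{-1}\|_\infty\le12\xi$. Since $\varepsilon h/|V(0)|<0.1$, the solution of

$$A\alpha=\big(V(0)-\varepsilon h(d_i)\big)_i$$

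has all its entries in $[1/2,2]$. Define

$$U=\sum_j\alpha_jw_{d_j}+\varepsilon h,\qquad F(x)=|x|+aU(x),\qquad a=\frac1{2M\xi}.$$

Then $F(d_j)=1+aV(0)\le1$ for every $j$, and $F\ge1-2/\xi^2\ge1/2$ on $S$.

Let $\gamma$ and $\gamma_j$ be the standard Gaussian measures on $\mathbb R^N$ and $d_j^\perp$, and let $\gamma_Q$ be the centred Gaussian measure with covariance $Q$. Then $F(x)$ is the integral of $|g\cdot x|$ against

$$\Big(\frac1\beta-a\sum_j\alpha_jk(g\cdot d_j)\Big)\gamma+\frac{ap}\beta\sum_j\alpha_j\gamma_j+\frac{a\varepsilon}\beta\gamma_Q .$$

As $|k|\le\xi$, the first coefficient is at least $1/4$, so this measure is positive. Weighting it by $|g|$ and projecting radially gives a measure $\mu$ on $S$ that generates $F$, with $\mu(S)\le C\sqrt N$.

The same formula shows that each $w_{d_j}$ is generated by a signed density, relative to $\mu$, of modulus at most $4M\xi$. Combining these densities by means of $A^{-1}$ shows that the $d_j$ are $\Lambda^C$-adjustable.

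### B.4. The critical points

Let $K_j$ be the cap of angular radius $r$ about $d_j$. The caps $\pm K_j$ are disjoint. On $K_j$ write $U=\alpha_jV(\theta)+R_j$. By the tail bound, the gradient and Hessian of $R_j$ differ from those of $\varepsilon h$ by at most $\tau$. In particular, their norms are at most $2C_0\varepsilon$. Up to sign, there are four regions to consider.

*Within angle $\rho$ of $d_j$.* The outward derivative of $U$ is at least $0.37-2C_0\varepsilon\ge1/3$. Hence $F$ increases at rate at least $a/3=2\rho/(3M)$. The point $d_j$ is a sharp minimum, and $s_F\le-a/3$ at the other points of this region.

*The rest of $K_1$.* The outward derivative of $h$ is at least $\theta/(3N)$, and $V'\ge0$. Thus $|\nabla U|\ge\varepsilon\rho/(3N)-\tau>\tau$.

*The rest of $K_j$, for $j\ge2$.* Throughout $K_j$ we have $|\nabla h|\ge b/2$, and so $|\nabla R_j|\ge\varepsilon b/4$. At a point with $|\nabla U|\le\tau$, it follows that $\alpha_jV'\ge\varepsilon b/8$. Using $\xi\ge1/r$ and $\cot\theta\ge1/(2r)$, we get

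$$\alpha_jV''\le-\frac\xi2\alpha_jV'\le-4C_0\varepsilon,\qquad \alpha_jV'\cot\theta\ge4C_0\varepsilon .$$

The Hessian of $U$ at such a point therefore has exactly one negative eigenvalue, and all its eigenvalues have modulus at least $\varepsilon$.

We count these critical points by degree. On the inner boundary $\theta=\rho$, the field $\nabla U$ points outward and has degree 1. On the outer boundary, $\alpha_jV'\le\tau<|\nabla R_j|$, so $\nabla U$ is homotopic there to $\nabla R_j$ through non-vanishing fields. The latter has no zero in $K_j$, and so has degree 0. The local degrees of the zeros between the two boundaries thus add up to $-1$. Each equals $-1$, so there is exactly one zero, and it is a saddle.

*Outside all the caps.* If $|\nabla U|\le\tau$, then $|\nabla h|\le2\tau/\varepsilon$. By (B.1), the point lies within $1/(2\xi N)$ of some $\pm e_i$. Here $i\ge2$, because $e_1$ is the centre of $K_1$.

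The ball of radius $1/(\xi N)$ about $e_i$ misses $\pm K_1$. It also misses the other caps, since $|\nabla h|<b/2$ on it. On this ball, the Hessian of $U$ differs from that of $\varepsilon h$ at $e_i$ by at most

$$C\Big(\frac{\varepsilon}{\xi N}+\tau\Big)\le\frac\varepsilon{8N},$$

provided $C_1$ is large. This holds for the spherical Hessian and for the ordinary Hessian in the chart of appendix A at $e_i$. All eigenvalues therefore have modulus at least $\varepsilon/(4N)$, and at least one is negative because $\lambda_1<\lambda_i$. The gradient in the chart is injective, so the ball contains at most one critical point.

Altogether, $F$ has fewer than $2(M+N)$ critical points, none of them a local minimizer. Its only local minimizers are the $\pm d_j$.

Finally, any point with $|s_F|\le a\tau$ is at angle at least $\rho$ from all the $\pm d_j$, and its Hessian eigenvalues have modulus at least $a\varepsilon/(4N)$. Within distance $\rho/2$ of such a point, the differential equation for $V$ bounds the first three derivatives of $F$ by $\xi^C$. All parameters and their reciprocals are at most $\Lambda^C$. Hence (R1)–(R3) hold with $B=\Lambda^C$, and claim 2 follows. □
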